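# Critical exponents for second-order conditions and sensitivity in spatio-temporally sparse optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Tikhonov-regularized control of the heat equation on a smooth bounded domain, with bounds $\alpha<0<\beta$ and one of five sparsity functionals. We study three properties: twice epi-differentiability of the nonsmooth part, the usual no-gap second-order conditions and, in the convex case, directional differentiability of the optimal control. For every functional and every dimension $d$, we determine exactly the exponents $p>1$ for which they hold for all $L^p$ data with square-integrable adjoint state. The three thresholds coincide. For the norm of $L^2(\Omega;L^1(0,T))$ and $d\ge2$, the threshold is $\bigl(2(d+2)+\sqrt{2d(d+2)}\bigr)/(d+4)$. With this norm, the solution of the three-dimensional linear-quadratic tracking problem therefore need not be directionally differentiable at an $L^2$ desired state. With the norm of $L^2(0,T;L^1(\Omega))$, it always is, in every dimension.

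**MSC:** 49K20, 49K27, 49K40

## 1 Introduction

We ask how much integrability of the data is needed for the second-order theory of the problem

$$\text{Minimize}\quad F(u)+\mu j_i(u)\qquad\text{w.r.t. } u\in U_{\rm ad}:=\{u\in L^2(\Omega_T)\mid \alpha\le u\le\beta\}. \tag{P}$$

Here $\Omega\subset\mathbb R^d$ is a smooth bounded domain, $\Omega_T=\Omega\times(0,T)$, $\mu>0$ and $\alpha<0<\beta$. The sparsity functional is one of

$$\begin{gathered}
j_1(u)=\|u\|_{L^1(\Omega_T)},\qquad j_2(u)=\|u\|_{L^2(0,T;L^1(\Omega))},\qquad j_3(u)=\|u\|_{L^1(\Omega;L^2(0,T))},\\
j_4(u)=\|u\|_{L^2(\Omega;L^1(0,T))},\qquad j_5(u)=\|u\|_{L^1(0,T;L^2(\Omega))}.
\end{gathered}$$

The smooth part is

$$F(u)=\int_{\Omega_T}\frac\gamma2y_u^2-fy_u+\frac\nu2u^2\,\mathrm d(x,t),\qquad \nu>0,\quad\gamma\in\mathbb R,$$

where $\partial_ty_u-\Delta y_u=u$ with zero initial and Dirichlet values. For $\gamma=1$ and $f\in L^2(\Omega_T)$, this is the tracking functional with desired state $f$, up to a constant. Negative values of $\gamma$ provide nonconvex problems.

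Casas, Herzog and Wachsmuth [3] introduced substitutes $j_i''$ for the second derivatives of $j_1,j_2,j_3$ and used them in second-order conditions. Borchard and Wachsmuth [1] identified $\mu j_i''$, on the critical cone, with the weak second subderivative of

$$G_i:=\mu j_i+\delta_{U_{\rm ad}}.$$

They also proved strong twice epi-differentiability, which gives access to the sensitivity theory of [5, 6], and they observed that $j_4,j_5$ are handled by exchanging space and time.

Two restrictions remain in [1]. For $j_3$, the gradient $F'(\bar u)$ has to be bounded. For $j_2$, the point $\bar u=0$ is left open, see [1, Example 3.14]. The parabolic application in [1] has a bounded adjoint state, which data in $L^p(\Omega_T)$ guarantee only for $p>1+d/2$. Second-order conditions for sparse control of other equations can be found in [7, 8, 13]. We are not aware of earlier results that determine the integrability which is really needed.

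We consider the following properties of (P).

* **(A)** At every stationary point $\bar u$, $G_i$ is strongly twice epi-differentiable for $-F'(\bar u)$, and its second subderivative equals $\mu j_i''(\bar u;\cdot)$ on the critical cone.
* **(B)** Every local minimizer satisfies $F''v^2+\mu j_i''(\bar u;v)\ge0$ for all critical $v$. At a stationary point, strict inequality for all critical $v\ne0$ is equivalent to local quadratic growth in $L^2(\Omega_T)$.
* **(C)** If $\gamma\ge0$, the optimal control is directionally differentiable with respect to $f$ in all directions from $L^2(\Omega_T)$.

Define the exponents $p_i(d)$ by the following table.

| | $d=1$ | $d\ge2$ |
|---|---|---|
| $p_1,\ p_3$ | $1$ | $1$ |
| $p_2$ | $9/7$ | $2$ |
| $p_4$ | $1$ | $\dfrac{2(d+2)+\sqrt{2d(d+2)}}{d+4}$ |
| $p_5$ | $1$ | $\max\Bigl\{1,\dfrac{3d}{d+6}\Bigr\}$ |

Let $1<p<\infty$, and consider data $f\in L^p(\Omega_T)$ whose adjoint state lies in $L^2(\Omega_T)$. The latter is automatic for $p\ge2$. If $p\ge p_i(d)$, then (A), (B) and (C) hold for all such $f$ and all $\gamma$ (Theorem 4.2). If $p<p_i(d)$, each of them fails for suitable $f$ and $\gamma$ (Theorem 4.4).

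The failure comes from curvature that the norm and the bounds create together, although the bounds are inactive at $\bar u=0$. For $j_2$ and $j_4$, we compute this curvature for every subgradient (Theorem 3.3). Extra second-order terms caused by infinitely many constraints are known from Kawasaki [9]. The idea of destroying directional differentiability by oscillation between scales goes back to the metric projections of Kruskal [10] and Shapiro [12]. Their convex sets are built for that purpose, whereas in (P) only the datum $f$ is at our disposal.

Section 2 reduces (B) and (C) to properties of $G_i$. Section 3 studies $G_i$ without reference to a differential equation. The critical exponents are derived in Section 4.

## 2 Second-order conditions and sensitivity

Dividing the objective by $\mu$, we assume $\mu=1$. We drop the index $i$ when convenient. The norm and inner product of $L^2(\Omega_T)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $|A|$ is the Lebesgue measure of a set $A$. Null sequences are always positive. We set

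$$b:=\min\{-\alpha,\beta\},\qquad \hat b:=\max\{-\alpha,\beta\}.$$

Let $Su:=y_u$. Let $S^\star f$ solve $-\partial_t\varphi-\Delta\varphi=f$ with zero final and Dirichlet values. For $1<p<\infty$, maximal regularity states that $S$ and $S^\star$ map $L^p(\Omega_T)$ into

$$W^{2,1}_p:=L^p(0,T;W^{2,p}(\Omega))\cap W^{1,p}(0,T;L^p(\Omega)),$$

see [11, Chapter IV]. Our class of data is

$$\mathcal D_p:=\{f\in L^p(\Omega_T)\mid S^\star f\in L^2(\Omega_T)\}.$$

For $f\in\mathcal D_p$, the functional

$$F(u)=\tfrac\gamma2\|Su\|^2-\langle S^\star f,u\rangle+\tfrac\nu2\|u\|^2$$

is continuous and quadratic on $L^2(\Omega_T)$. Since $S$ is compact, $F''v^2=\gamma\|Sv\|^2+\nu\|v\|^2$ is a Legendre form.

### 2.1 Review of known results

For $w\in\partial G(\bar u)$ and $\tau>0$, put

$$\Delta_\tau(v):=\frac{G(\bar u+\tau v)-G(\bar u)-\tau\langle w,v\rangle}{\tau^2/2}.$$

This function is convex and nonnegative, and $\Delta_\tau(0)=0$. The weak second subderivative is

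$$G''(\bar u,w;v):=\inf\Bigl\{\liminf_{k\to\infty}\Delta_{\tau_k}(v_k)\Bigm|\tau_k\searrow0,\ v_k\rightharpoonup v\Bigr\}.$$

The functional $G$ is *weakly* (*strongly*) *twice epi-differentiable* at $\bar u$ for $w$ if, for every $v$ and every null sequence $(\tau_k)$, there is a recovery sequence $v_k\rightharpoonup v$ ($v_k\to v$) with $\Delta_{\tau_k}(v_k)\to G''(\bar u,w;v)$. The constant sequence works if $v=0$ or $G''(\bar u,w;v)=\infty$.

The critical cone is

$$C_{\bar u}:=\{v\in\mathcal T_{U_{\rm ad}}(\bar u)\mid j'(\bar u;v)=\langle w,v\rangle\}.$$

A point $\bar u$ is *stationary* if $w=-F'(\bar u)$ belongs to $\partial G(\bar u)$. Local minimizers are stationary.

To treat space and time together, let $(\Xi,\Theta)=((0,T),\Omega)$ for $i=2,5$, and $(\Xi,\Theta)=(\Omega,(0,T))$ for $i=3,4$. The dimensions of $\Xi$ and $\Theta$ are $n$ and $n'$. We write $\Psi_q(z)=\|z\|_q$ for the norm of $L^q(\Theta)$. The expressions from [3] are $j_1''=0$, $j_i''(0;\cdot)=0$ and, for $\bar u\neq0$,

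$$\begin{aligned}
j_i''(\bar u;v)&=\frac1{j_i(\bar u)}\Bigl(\int_\Xi\Psi_1'(\bar u(\xi);v(\xi))^2\,\mathrm d\xi-j_i'(\bar u;v)^2\Bigr),&&i=2,4,\\
j_i''(\bar u;v)&=\int_{\{\xi\,\mid\,\bar u(\xi)\ne0\}}\Psi_2''(\bar u(\xi))v(\xi)^2\,\mathrm d\xi,&&i=3,5.
\end{aligned}$$

**Definition 2.1.** The pair $(\bar u,w)$ is *regular* if $G$ is strongly twice epi-differentiable at $\bar u$ for $w$ and $G''(\bar u,w;\cdot)=j''(\bar u;\cdot)+\delta_{C_{\bar u}}$.

We use the following results from [1]. None of them needs $w$ to be bounded.

**Theorem 2.2** ([1]). *Let $w\in\partial G(\bar u)$.*

1. *$G''(\bar u,w;v)=\infty$ for $v\notin C_{\bar u}$.*
2. *The pair $(\bar u,w)$ is regular if $i=1$, or if $i\in\{2,4\}$ and $\bar u\ne0$.*
3. *If $i\in\{3,5\}$, then $G''(\bar u,w;\cdot)\ge j''(\bar u;\cdot)$.*
4. *Let $w=-F'(\bar u)$. If $F''v^2+G''(\bar u,w;v)>0$ for all $v\ne0$, then there is $c>0$ with*
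$$(F+G)(u)\ge(F+G)(\bar u)+\tfrac c2\|u-\bar u\|^2\quad\text{for }u\text{ near }\bar u\text{ in }L^2(\Omega_T).$$
*Conversely, if this growth holds with some $c\ge0$ and $G$ is strongly twice epi-differentiable at $\bar u$ for $w$, then $F''v^2+G''(\bar u,w;v)\ge c\|v\|^2$ for all $v$.*

For (1), see [1, Lemmas 2.10 and 3.2], and for (2), see [1, Theorems 3.6 and 3.13]. Part (3) follows from [1, Lemma 3.17], because $\langle w,v\rangle\le j'(\bar u;v)$ for feasible directions. Part (4) is [1, Theorems 2.5 and 2.6, Lemma 2.7].

Let $\gamma\ge0$, and let $u(f)$ be the unique solution of (P). Take $\bar u=u(f)$ and $w=-F'(\bar u)$. For $h\in L^2(\Omega_T)$, expanding $F$ shows that

$$v_\tau:=\frac{u(f+\tau h)-u(f)}\tau\quad\text{minimizes}\quad\Phi_\tau(v):=\tfrac12F''v^2-\langle S^\star h,v\rangle+\tfrac12\Delta_\tau(v). \tag{2.1}$$

Since $\Phi_\tau(v_\tau)\le0$, both $\|v_\tau\|$ and $\Delta_\tau(v_\tau)$ are bounded.

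**Lemma 2.3.** *Property (A) implies (B) and (C).*

*Proof.* Property (B) follows from Theorem 2.2(1) and (4). Property (C) is a special case of [5, Theorem 2.13], and we recall the argument.

Define $\Phi$ like $\Phi_\tau$, with $G''(\bar u,w;\cdot)$ in place of $\Delta_\tau$. Convex combinations of recovery sequences show that $G''(\bar u,w;\cdot)$ is convex, so $\Phi$ is strictly convex. Let $v_{\tau_k}\rightharpoonup v$. Testing (2.1) with a strong recovery sequence for an arbitrary $z$ gives

$$\Phi(v)\le\liminf_k\Phi_{\tau_k}(v_{\tau_k})\le\limsup_k\Phi_{\tau_k}(v_{\tau_k})\le\Phi(z).$$

Thus $v$ is the unique minimizer of $\Phi$. The choice $z=v$ yields $F''v_{\tau_k}^2\to F''v^2$. Hence $v_\tau\to v$ strongly as $\tau\searrow0$. ∎

### 2.2 Two mechanisms of failure

Let $\bar u=0$. Since $\alpha<0<\beta$, we have $\partial G(0)=\partial j(0)$ and

$$C_0=\{v\mid j(v)=\langle w,v\rangle\},\qquad\Delta_\tau(v)=\tfrac2\tau\bigl(j(v)-\langle w,v\rangle\bigr)+\delta_{U_{\rm ad}}(\tau v).$$

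**Definition 2.4.** Let $w\in\partial G(0)$, and suppose that $C_0$ contains a function $v_0\ge0$ with $v_0\ne0$. A null sequence $(\tau_k)$ is

* *blocking* if $\Delta_{\tau_k}(v_k)\to\infty$ whenever $v_k\rightharpoonup v\ne0$;
* *flat* if $\Delta_{\tau_k}(z_k)\to0$ for some sequence $z_k\to v_0$.

We call $w$ *rigid* if every null sequence is blocking. We call it *oscillating* if there exist a blocking sequence and a flat sequence.

Subsequences of blocking sequences are blocking, since missing terms $v_k$ can be filled in with $v$.

**Lemma 2.5.** *Let $w=S^\star f\in\partial G(0)$, so that $0$ is stationary for every $\gamma$.*

1. *If $w$ is rigid, quadratic growth holds at $0$ for every $\gamma$. Nevertheless, $F''v_0^2+j''(0;v_0)<0$ if $\gamma$ is sufficiently negative.*
2. *If $w$ is oscillating, $G$ is not weakly twice epi-differentiable at $0$ for $w$. Moreover, for every $\gamma\ge0$, the function $\tau\mapsto\int_{\Omega_T}Su(f+\tau)\,\mathrm d(x,t)$ has no right derivative at $0$.*

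*Proof.* By the maximum principle and the injectivity of $S$, we have $Sv_0\ge0$ and $Sv_0\ne0$.

(1) We have $G''(0,w;v)=\infty$ for all $v\ne0$, so Theorem 2.2(4) gives quadratic growth. For the second claim, take $\gamma<-\nu\|v_0\|^2/\|Sv_0\|^2$.

(2) The flat sequence shows that $G''(0,w;v_0)=0$. Along the blocking sequence, $v_0$ therefore has no recovery sequence.

Now use (2.1) with $h\equiv1$. We have to show that $\langle S^\star h,v_\tau\rangle$ does not converge. Along the blocking sequence, the boundedness of $v_\tau$ and $\Delta_\tau(v_\tau)$ forces $v_{\tau_k}\rightharpoonup0$. Along the flat sequence, convexity gives $\Delta_{\tau_k}(\delta z_k)\to0$ for $\delta\in(0,1)$. Therefore

$$\langle S^\star h,v_{\tau_k}\rangle\ge-\Phi_{\tau_k}(v_{\tau_k})\ge-\Phi_{\tau_k}(\delta z_k)\to\delta\int_{\Omega_T}Sv_0\,\mathrm d(x,t)-\frac{\delta^2}2F''v_0^2 .$$

The limit is positive for small $\delta$. ∎

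Both mechanisms can be detected from a scalar function.

**Lemma 2.6.** *Let $w$ and $v_0$ be as in Definition 2.4. Suppose that there are $\kappa\colon(0,\infty)\to[0,\infty)$, $c>0$ and functions $z_s\to v_0$ ($s\searrow0$) such that*

$$\Delta_\tau(v)\ge\frac{s\kappa(s)}{2\tau}\Bigl(j(v)-\frac{cs}\tau\Bigr),\qquad\Delta_s(z_s)\le c\,\kappa(s) \tag{2.2}$$

*for all $s,\tau>0$ and all $v$. If $\lim_{s\searrow0}\kappa(s)=\infty$, then $w$ is rigid. If $\liminf_{s\searrow0}\kappa(s)=0$ and $\limsup_{s\searrow0}\kappa(s)=\infty$, then $w$ is oscillating.*

*Proof.* If $v_k\rightharpoonup v\ne0$, then $\liminf_k j(v_k)\ge j(v)>0$. In the first case, apply (2.2) with $s=\delta\tau_k$, where $0<c\delta<j(v)$.

In the second case, the second inequality in (2.2) gives a flat sequence. Next choose $s_k\searrow0$ with $\kappa(s_k)\to\infty$. Put $M_k:=\min\{\kappa(s_k),1/s_k\}^{1/2}$ and $\tau_k:=M_ks_k$. Then $\tau_k\to0$, $s_k/\tau_k\to0$ and $s_k\kappa(s_k)/\tau_k\to\infty$. By (2.2), $(\tau_k)$ is blocking. ∎

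## 3 Second subderivatives for unbounded subgradients

Our examples share some notation. In any dimension, $\psi$ is a smooth function with $0\le\psi\le1$ which equals $1$ on the unit ball and is supported in the open ball of radius $2$. Given a point $x_*$ of an open set, we put

$$\rho_k:=2^{-k},\qquad\psi_k(x):=\psi\bigl((x-x_*-8\rho_ke_1)/\rho_k\bigr).$$

The supports of the $\psi_k$ are disjoint. For $k\ge k_0$, with $k_0$ large, they lie in a compact part of the open set. We use the index sets

$$K_1:=\{k\mid k\ge k_0\},\qquad K_2:=\{l!\mid l\ge k_0\}.$$

The gaps in $K_2$ ensure that

$$\rho_k^{-A}\sum_{k'\in K_2,\ k'>k}\rho_{k'}^{\delta}\to0\qquad\text{as }K_2\ni k\to\infty,\quad\text{for all }A,\delta>0. \tag{3.1}$$

The symbols $\lesssim$ and $\gtrsim$ hide constants independent of $k$.

### 3.1 Second subderivative of $j_2$ and $j_4$

Here $j$ is the norm of $L^2(\Xi;L^1(\Theta))$. By Theorem 2.2(2), only $\bar u=0$ has to be studied. For $w\in L^2(\Omega_T)$, define

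$$a(\xi):=\|w(\xi)\|_\infty,\qquad N_\xi(\varepsilon):=\{\theta\in\Theta\mid|w(\xi,\theta)|\ge a(\xi)-\varepsilon\},\qquad m(\xi):=|N_\xi(0)|.$$

Then $w\in\partial G(0)$ if and only if $\|a\|_{L^2(\Xi)}\le1$. If this norm is less than $1$, then $C_0=\{0\}$. Whenever $C_0=\{0\}$, the pair $(0,w)$ is regular by Theorem 2.2(1).

Suppose that $\|a\|_{L^2(\Xi)}=1$. For $z\in L^2(\Theta)$, put

$$e_\xi(z):=(a(\xi)-\|z\|_1)^2+2\int_\Theta\bigl(a(\xi)|z|-w(\xi)z\bigr)\,\mathrm d\theta\ \ge0.$$

For $z\in L^2(\Omega_T)$, expanding the square gives

$$E(z):=\int_\Xi e_\xi(z(\xi))\,\mathrm d\xi=1+j(z)^2-2\langle w,z\rangle=(j(z)-1)^2+2\bigl(j(z)-\langle w,z\rangle\bigr). \tag{3.2}$$

The decisive quantity is

$$\kappa(s):=\frac1s\min\{E(z)\mid sz\in U_{\rm ad}\},\qquad s>0. \tag{3.3}$$

The minimum exists because $E$ is convex and continuous. The function $s\mapsto s\kappa(s)$ is nondecreasing.

**Lemma 3.1.** *Let $\|a\|_{L^2(\Xi)}=1$. Then $C_0\ne\{0\}$ if and only if $I:=\int_\Xi a^2/m\,\mathrm d\xi<\infty$. In this case,*

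$$v_0(\xi):=\frac{a(\xi)}{m(\xi)}\operatorname{sign}(w(\xi))\chi_{N_\xi(0)}$$

*belongs to $C_0$ and satisfies $j(v_0)=1$.*

*Proof.* By (3.2), the conditions $v\in C_0$ and $j(v)=1$ together are equivalent to $E(v)=0$. This means that

$$\|v(\xi)\|_1=a(\xi)\quad\text{and}\quad wv=a|v|\qquad\text{a.e.} \tag{3.4}$$

Such a function vanishes outside $N_\xi(0)$, so $a(\xi)^2\le m(\xi)\|v(\xi)\|_2^2$. Since $m=|\Theta|$ where $a=0$, we get $m>0$ a.e. and $I\le\|v\|^2$. Conversely, if $I<\infty$, then $\|v_0\|^2=I$ and $v_0$ satisfies (3.4). ∎

Assume that $C_0\ne\{0\}$. The sets $\Xi_s:=\{\xi\mid b\,m(\xi)<s\,a(\xi)\}$ decrease to a null set as $s\searrow0$. Hence

$$\frac1s\int_{\Xi_s}a\,\mathrm d\xi\le\frac1b\int_{\Xi_s}\frac{a^2}m\,\mathrm d\xi\to0. \tag{3.5}$$

Outside $\Xi_s$ we have $s|v_0|\le b$ and $e_\xi(v_0(\xi))=0$. Using $v_0$ on these fibers, we obtain

$$\kappa(s)\le\frac1s\int_{\Xi_s}e_\xi(z(\xi))\,\mathrm d\xi\qquad\text{whenever }sz\in U_{\rm ad}. \tag{3.6}$$

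**Lemma 3.2.** *Let $w\in\partial G(0)$ and $C_0\ne\{0\}$.*

1. *If $0<s\le\tau j(v)$, then $\Delta_\tau(v)\ge j(v)\,s\kappa(s)/\tau$.*
2. *If $v\in C_0$ and $j(v)=1$, there are $z_s\to v$ ($s\searrow0$) with $\Delta_s(z_s)\le\kappa(s)$.*

*Proof.* (1) We may assume $\tau v\in U_{\rm ad}$. Then $z:=v/j(v)$ satisfies $sz\in U_{\rm ad}$, and (3.2) gives $\Delta_\tau(v)=j(v)E(z)/\tau$.

(2) Let $\hat z_s$ be a minimizer in (3.3). Then $\|\hat z_s(\xi)\|_1\le a(\xi)$ a.e., since otherwise scaling down the offending fibers would decrease $E$. On $\Xi_s$ we put $z_s:=\hat z_s$. By (3.5),

$$\int_{\Xi_s}\|z_s(\xi)\|_2^2\,\mathrm d\xi\le\frac{\hat b}s\int_{\Xi_s}a\,\mathrm d\xi\to0.$$

Also $\int_{\Xi_s}\|v(\xi)\|_2^2\,\mathrm d\xi\to0$.

For $\xi\notin\Xi_s$, we truncate $v$ and restore the lost mass. Let $v^s$ be the pointwise projection of $v$ onto $[-b/s,b/s]$, and let $g^s(\xi):=(b/s)\operatorname{sign}(w(\xi))\chi_{N_\xi(0)}$. Both functions have the sign of $w$ and vanish outside $N_\xi(0)$. Moreover, $|v^s|\le|g^s|$ and

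$$\|v^s(\xi)\|_1\le a(\xi)\le\|g^s(\xi)\|_1 .$$

Thus a convex combination $z_s(\xi)$ of $v^s(\xi)$ and $g^s(\xi)$, with a measurable weight, has $\|z_s(\xi)\|_1=a(\xi)$. It satisfies $e_\xi(z_s(\xi))=0$ and

$$\|z_s(\xi)-v^s(\xi)\|_2^2\le\frac bs\|z_s(\xi)-v^s(\xi)\|_1=\frac bs\|v(\xi)-v^s(\xi)\|_1\le\int_{\{|v(\xi)|>b/s\}}v(\xi)^2\,\mathrm d\theta .$$

Integration over $\xi$ shows that $z_s\to v$. Finally, $sz_s\in U_{\rm ad}$ and $\Delta_s(z_s)\le E(z_s)/s\le E(\hat z_s)/s=\kappa(s)$. ∎

**Theorem 3.3.** *Let $i\in\{2,4\}$, $w\in\partial G(0)$ and $C_0\ne\{0\}$. Then*

$$G''(0,w;v)=j(v)^2\,\liminf_{s\searrow0}\kappa(s)\qquad\forall v\in C_0\setminus\{0\}.$$

*Weak and strong twice epi-differentiability of $G$ at $0$ for $w$ are both equivalent to the existence of $\lim_{s\searrow0}\kappa(s)$ in $[0,\infty]$.*

*Proof.* Since $\Delta_\tau(cv)=c^2\Delta_{c\tau}(v)$ for $c>0$, we may assume $j(v)=1$. Let $v_k\rightharpoonup v$ and $\tau_k\searrow0$. Then $\liminf_k j(v_k)\ge1$ and $\tau_kj(v_k)\to0$. Lemma 3.2(1) gives

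$$\Delta_{\tau_k}(v_k)\ge j(v_k)^2\,\kappa(\tau_kj(v_k)),$$

which proves "$\ge$". Lemma 3.2(2) proves "$\le$". If $\kappa$ has a limit, it also supplies strong recovery sequences.

Conversely, let $G$ be weakly twice epi-differentiable. Choose $s_k\searrow0$ realizing $\limsup\kappa$, and let $c>1$. Let $v_k\rightharpoonup v$ be a recovery sequence for $\tau_k:=cs_k$. Eventually $j(v_k)\ge1/c$, and Lemma 3.2(1) gives $\Delta_{\tau_k}(v_k)\ge\kappa(s_k)/c^2$. Thus $\liminf\kappa\ge c^{-2}\limsup\kappa$. Now let $c\searrow1$. ∎

The curvature vanishes if $|w(\xi)|$ stays near its maximum on sufficiently large sets.

**Lemma 3.4.** *Let $w\in\partial G(0)$. Suppose that there are $\varepsilon_0>0$ and a measurable $R\colon\Xi\to[0,\infty)$ with $a^2R\in L^1(\Xi)$ such that, for a.a. $\xi$,*

$$\varepsilon\le R(\xi)\,|N_\xi(\varepsilon)|\qquad\text{whenever }\varepsilon_0\le\varepsilon<a(\xi).$$

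*Then $(0,w)$ is regular.*

*Proof.* We may assume $C_0\ne\{0\}$. Given $s>0$, put $\varepsilon(\xi):=\varepsilon_0+sR(\xi)a(\xi)/b$.

Where $\varepsilon\ge a$, set $z(\xi):=0$. Then $e_\xi(z(\xi))=a^2\le a\varepsilon$. Elsewhere the assumption gives $|N_\xi(\varepsilon)|\ge sa/b$, and we set

$$z(\xi):=\frac{a(\xi)}{|N_\xi(\varepsilon)|}\operatorname{sign}(w(\xi))\chi_{N_\xi(\varepsilon)}.$$

Then $s|z|\le b$, $\|z(\xi)\|_1=a(\xi)$ and $e_\xi(z(\xi))\le2a\varepsilon$. By (3.6) and (3.5),

$$\kappa(s)\le\frac{2\varepsilon_0}s\int_{\Xi_s}a\,\mathrm d\xi+\frac2b\int_{\Xi_s}a^2R\,\mathrm d\xi\to0 .$$

Theorem 3.3 gives the claim. ∎

For bounded $w$, the hypothesis is vacuous once $\varepsilon_0>\|w\|_{L^\infty}$. This covers the situation of [1, Example 3.14]. The next lemma uses continuity in $\xi$ to borrow a large set from a nearby fiber.

**Lemma 3.5.** *Let $w\in\partial G(0)$. Suppose that, for some $q\in[1,\infty)$ and $L>0$,*

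$$\|w(\xi)-w(\xi')\|_q\le L|\xi-\xi'|^{n/q}$$

*for all $\xi,\xi'$ outside a null set. Then $(0,w)$ is regular.*

*Proof.* We may assume $C_0\ne\{0\}$, so that $0<I<\infty$. Fix $a_0\ge1$ with $|\{a\le a_0\}|>0$. For $\sigma>0$, the set

$$Z_\sigma:=\{\xi\mid a(\xi)>a_0,\ m(\xi)<2\sigma\}$$

satisfies $|Z_\sigma|\le2\sigma I$ and $|\Xi\setminus Z_\sigma|>0$.

Since $\Xi$ is a bounded Lipschitz domain, there is $c_0>0$ with $|\Xi\cap B_r(\xi)|\ge c_0r^n$ for $\xi\in\Xi$ and $r\le\operatorname{diam}\Xi$. For $r^n=3\sigma I/c_0$, the set $(\Xi\cap B_r(\xi))\setminus Z_\sigma$ therefore has positive measure. This remains true if $r>\operatorname{diam}\Xi$. Hence, for a.a. $\xi$ and every $\sigma>0$, there is $\xi'\notin Z_\sigma$ with

$$\|w(\xi)-w(\xi')\|_q\le L_1\sigma^{1/q},\qquad L_1:=L(3I/c_0)^{1/q}. \tag{3.7}$$

Put $\varepsilon_0:=a_0+2L_1$. Let $m(\xi)>0$ and $\varepsilon_0\le\varepsilon<a(\xi)$. We use (3.7) with $\sigma:=m(\xi)\varepsilon/\varepsilon_0$. On $N_\xi(0)$ we have $|w(\xi)-w(\xi')|\ge a(\xi)-a(\xi')$. Thus

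$$a(\xi)-a(\xi')\le L_1(\varepsilon/\varepsilon_0)^{1/q}\le L_1\varepsilon/\varepsilon_0 .$$

In particular, $a(\xi')>\varepsilon(1-L_1/\varepsilon_0)>a_0$. Since $\xi'\notin Z_\sigma$, this implies $m(\xi')\ge2\sigma$.

By (3.7) and Chebyshev's inequality, the set where $|w(\xi)-w(\xi')|>L_1$ has measure at most $\sigma$. On the rest of $N_{\xi'}(0)$,

$$|w(\xi)|\ge a(\xi')-L_1\ge a(\xi)-2L_1\varepsilon/\varepsilon_0\ge a(\xi)-\varepsilon .$$

Hence $|N_\xi(\varepsilon)|\ge\sigma$, and Lemma 3.4 applies with $R=\varepsilon_0/m$. ∎

We turn to the examples. Choose exponents with

$$0<\eta<\zeta\le\lambda,\qquad2\lambda+\eta<n. \tag{3.8}$$

Set $\ell_k:=\rho_k^{(n-2\lambda-\eta)/n'}$, and let $(r_k)$ be a null sequence with $r_k\ge\ell_k$. Place the functions $\psi_k$ in $\Xi$, fix $\theta_*\in\Theta$, and define

$$w_k(\xi,\theta):=\psi_k(\xi)\Bigl[\rho_k^{-\lambda}\psi\Bigl(\frac{\theta-\theta_*}{r_k}\Bigr)+\rho_k^{-\zeta}\psi\Bigl(\frac{\theta-\theta_*}{\ell_k}\Bigr)\Bigr]. \tag{3.9}$$

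We enlarge $k_0$ so that all supports lie in a compact subset of $\Xi\times\Theta$. In view of (3.4), the first bump sets the size of the mass of a critical direction, and the second confines this mass to a small set.

**Lemma 3.6.** *For $K\in\{K_1,K_2\}$, there is $c_K>0$ such that $w:=c_K\sum_{k\in K}w_k$ belongs to $\partial G(0)$ and is rigid for $K=K_1$ and oscillating for $K=K_2$.*

*Proof.* For $k\in K$, we have on $\operatorname{supp}\psi_k$

$$a=c_K(\rho_k^{-\lambda}+\rho_k^{-\zeta})\psi_k,\qquad m\gtrsim\ell_k^{n'} .$$

Elsewhere $a=0$. Since $\sum_k\rho_k^{n-2\lambda}<\infty$, we can choose $c_K$ with $\|a\|_{L^2(\Xi)}=1$. Then $w\in L^2(\Omega_T)$ and $I\lesssim\sum_k\rho_k^\eta<\infty$. Lemma 3.1 gives $0\le v_0\in C_0\setminus\{0\}$, and Lemma 3.2 gives (2.2) with $c=1$. It remains to estimate $\kappa$. Put

$$\sigma_k:=\ell_k^{n'}\rho_k^\lambda=\rho_k^{n-\lambda-\eta}.$$

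*Lower bound.* Let $k\in K$, $s=c_1\sigma_k$ and $sz\in U_{\rm ad}$. Consider $\xi$ with $\psi_k(\xi)=1$. Outside $B:=B_{2\ell_k}(\theta_*)$,

$$a(\xi)-|w(\xi,\cdot)|\ge\varepsilon_k:=c_K\rho_k^{-\zeta},$$

and we have $\varepsilon_k\le a(\xi)/2$. If $c_1$ is large enough, independently of $k$, then

$$\int_B|z(\xi)|\,\mathrm d\theta\le\hat b|B|/s\le a(\xi)/4.$$

Consequently, either $\|z(\xi)\|_1\le a(\xi)/2$, or $z(\xi)$ has mass at least $a(\xi)/4$ outside $B$. In both cases $e_\xi(z(\xi))\ge a(\xi)\varepsilon_k/2$. Integrating over $\{\psi_k=1\}$ yields

$$\kappa(c_1\sigma_k)\gtrsim\rho_k^{n-\lambda-\zeta}/\sigma_k=\rho_k^{\eta-\zeta}\to\infty .$$

Thus $\limsup\kappa=\infty$. For $K=K_1$, we even get $\kappa(s)\to\infty$, because $s\kappa(s)$ is nondecreasing and $\sigma_{k+1}/\sigma_k$ is constant.

*Upper bound for $K=K_2$.* Let $k\in K_2$ and $s=c_2\sigma_k$. For $k'\in K_2$ with $k'\le k$, we have $sa\le2c_Kc_2\ell_{k'}^{n'}$ on $\operatorname{supp}\psi_{k'}$. If $c_2$ is small enough, independently of $k$, then $\Xi_s$ misses all these supports. Now (3.6) with $z=0$ and (3.1) give

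$$\kappa(c_2\sigma_k)\lesssim\sigma_k^{-1}\sum_{k'\in K_2,\ k'>k}\rho_{k'}^{n-2\lambda}\to0 .$$

Lemma 2.6 finishes the proof. ∎

### 3.2 Second subderivative of $j_3$ and $j_5$

Now $j$ is the norm of $L^1(\Xi;L^2(\Theta))$. As in [1, 2, 3], we obtain recovery sequences by cutting off a critical direction. A second cutoff on whole fibers removes the need for estimates that are uniform in $\xi$.

**Theorem 3.7.** *Let $i\in\{3,5\}$ and $w\in\partial G(\bar u)$. If $w(\xi)\in L^3(\Theta)$ for a.a. $\xi$ with $\bar u(\xi)=0$, then $(\bar u,w)$ is regular.*

*Proof.* By Theorem 2.2(1) and (3), it suffices to consider $v\in C_{\bar u}$ with $j''(\bar u;v)<\infty$ and to find $\tilde z_\tau\to v$ with $\Delta_\tau(\tilde z_\tau)\to j''(\bar u;v)$.

Write $w=w_j+w_N$ with $w_j\in\partial j(\bar u)$ and $w_N\in\mathcal N_{U_{\rm ad}}(\bar u)$. We have $w_Nv\le0$ a.e. and $\langle w_j,v\rangle\le j'(\bar u;v)$. Since $v$ is critical, both are equalities. Where $\bar u(\xi)\ne0$, we have $w_j(\xi)=\Psi_2'(\bar u(\xi))$. Where $\bar u(\xi)=0$, we have $w_j(\xi)=w(\xi)$, and equality in the Cauchy–Schwarz inequality gives $v(\xi)=\|v(\xi)\|_2\,w(\xi)$.

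Let $z_\tau:=v\chi_{\{\alpha\le\bar u+\tau v\le\beta\}}$. As $v$ is tangent to $U_{\rm ad}$, we have $z_\tau\to v$ pointwise a.e., and hence $z_\tau(\xi)\to v(\xi)$ in $L^2(\Theta)$ for a.a. $\xi$. Since $w_Nz_\tau=0$, we get $\Delta_\tau(z_\tau)=\int_\Xi Q_\tau\,\mathrm d\xi$ with

$$Q_\tau(\xi):=\frac2{\tau^2}\Bigl(\|\bar u(\xi)+\tau z_\tau(\xi)\|_2-\|\bar u(\xi)\|_2-\tau\int_\Theta w_j(\xi)z_\tau(\xi)\,\mathrm d\theta\Bigr)\ge0 .$$

If $\bar u(\xi)\ne0$, Taylor's formula gives $Q_\tau(\xi)\to Q(\xi):=\Psi_2''(\bar u(\xi))v(\xi)^2$.

If $\bar u(\xi)=0$, put $Q(\xi):=0$ and $c:=\|v(\xi)\|_2$. For $c=0$ we have $Q_\tau(\xi)=0$. For $c>0$ we use the inequality

$$2\Bigl(\|z\|_2-\int_\Theta gz\,\mathrm d\theta\Bigr)\le\|g-z\|_2^2\qquad\text{for }\|g\|_2=1 \tag{3.10}$$

with $g=w(\xi)$ and $z=z_\tau(\xi)/c$. It gives

$$Q_\tau(\xi)\le\frac c\tau\int_{\{\tau c|w(\xi)|>b\}}w(\xi)^2\,\mathrm d\theta\le\frac{c^2}b\int_{\{\tau c|w(\xi)|>b\}}|w(\xi)|^3\,\mathrm d\theta\to0 .$$

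Thus $Q_\tau\to Q$ a.e., and $\int_\Xi Q\,\mathrm d\xi=j''(\bar u;v)<\infty$. By dominated convergence, $\tilde z_\tau:=z_\tau\chi_{\{Q_\tau\le Q+1\}}$ has the required properties. ∎

For the examples, place the $\psi_k$ in $\Theta$. Fix $\phi\in C_c^\infty(\Xi)$ with $0\le\phi\le1$ and $\phi=1$ on a ball $\Xi'$.

**Lemma 3.8.** *Let $n'/3<\lambda<n'/2$ and $g:=c_K\sum_{k\in K}\rho_k^{-\lambda}\psi_k$, with $c_K>0$ chosen so that $\|g\|_2=1$. Then $w(\xi,\theta):=\phi(\xi)g(\theta)$ belongs to $\partial G(0)$. It is rigid for $K=K_1$ and oscillating for $K=K_2$.*

*Proof.* We have $\|w(\xi)\|_2\le1$, so $w\in\partial G(0)$. The function $v_0:=\chi_{\Xi'}g$ is critical. We verify (2.2) with $c=|\Xi|$ and

$$\kappa(s):=s^{-1}\|(g-\beta/s)_+\|_2^2 .$$

The second inequality follows from (3.10), with $z_s:=\chi_{\Xi'}\min\{g,\beta/s\}$.

For the first inequality, let $\tau v\in U_{\rm ad}$. If $\|v(\xi)\|_2\ge s/\tau$, then $z:=v(\xi)/\|v(\xi)\|_2$ satisfies $z\le\beta/s$. With $\omega:=\int_\Theta gz\,\mathrm d\theta\in[-1,1]$, we obtain

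$$2(1-\phi(\xi)\omega)\ge1-\omega=\tfrac12\|g-z\|_2^2\ge\tfrac12s\kappa(s).$$

Multiply by $\|v(\xi)\|_2/\tau$ and integrate over these $\xi$. The remaining fibers contribute a nonnegative amount to $\Delta_\tau(v)$ and at most $|\Xi|s/\tau$ to $j(v)$. This proves (2.2).

For $k\in K$ and $\sigma_k:=\beta\rho_k^\lambda/c_K$, we have

$$\kappa(2\sigma_k)\gtrsim\rho_k^{n'-3\lambda}\to\infty,\qquad\kappa(\sigma_k)\lesssim\rho_k^{-\lambda}\sum_{k'\in K,\ k'>k}\rho_{k'}^{n'-2\lambda}.$$

Since $s\kappa(s)$ is nondecreasing, we conclude as in Lemma 3.6. ∎

## 4 Application to the parabolic control problem

The exponent $p_4$ arises from the two functions

$$\underline\lambda(p):=\frac{d(p-2)}{2(p-1)},\qquad\overline\lambda(p):=\frac{d+2}p-2 .$$

On $(1,\infty)$, the first is increasing and the second is decreasing. They agree exactly when

$$(d+4)p^2-4(d+2)p+2(d+2)=0 .$$

For $d\ge2$, the only root in $(1,\infty)$ is $p_4(d)$. We have $p_4(2)=2$. For $d\ge3$, the identities $\underline\lambda(2)=0$ and $\overline\lambda(1+d/2)=0$ show that $2<p_4(d)<1+d/2$.

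**Lemma 4.1.** *Let $1<p<\infty$ and $p\ge p_i(d)$. Suppose that $w\in\partial G_i(\bar u)$ satisfies $w+\nu\bar u=S^\star\tilde f$ for some $\tilde f\in L^p(\Omega_T)$. Then $(\bar u,w)$ is regular.*

*Proof.* Put $\varphi:=S^\star\tilde f\in W^{2,1}_p$. The case $i=1$ is Theorem 2.2(2).

For $i=3$, we have $\varphi(x,\cdot)\in W^{1,p}(0,T)\subset L^3(0,T)$ for a.a. $x$. For $i=5$, we have $\varphi(\cdot,t)\in W^{2,p}(\Omega)\subset L^3(\Omega)$ for a.a. $t$, because $1/p-2/d\le1/3$. In both cases Theorem 3.7 applies.

For $i\in\{2,4\}$, we may assume $\bar u=0$, so that $w=\varphi$. If $p_i(d)>1$, we may also assume $p=p_i(d)$.

*Case 1: $i=2$, $d\ge2$, $p=2$.* We have $\|w(t)-w(t')\|_{L^2(\Omega)}\le\|\partial_tw\|\,|t-t'|^{1/2}$. Apply Lemma 3.5 with $n=1$ and $q=2$.

*Case 2: $i=2$, $d=1$, $p=9/7$.* The $L^p$–$L^\infty$ estimate for the heat semigroup gives

$$a(t)\le C\int_t^T(t'-t)^{-7/18}\|\tilde f(t')\|_{L^p(\Omega)}\,\mathrm dt' .$$

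Since $\frac79+\frac7{18}-1=\frac16$, the Hardy–Littlewood–Sobolev inequality yields $a\in L^6(0,T)$.

Put $M(t):=\|\partial_x^2w(t)\|_{L^p(\Omega)}$, and let $0<\varepsilon<a(t)$. The maximum of $|w(\cdot,t)|$ is attained at an interior point $x_0$, where $\partial_xw=0$. Hence

$$|w(x,t)-w(x_0,t)|\le M(t)|x-x_0|^{11/9}.$$

Move from $x_0$ towards the boundary until $|w|$ first equals $a(t)-\varepsilon$. The interval traversed lies in $N_t(\varepsilon)$, so $\varepsilon\le M(t)|N_t(\varepsilon)|^{11/9}$. Thus the inequality in Lemma 3.4 holds with $R:=a^{2/11}M^{9/11}$. The function

$$a^2R=(a^6)^{4/11}(M^{9/7})^{7/11}$$

is integrable by Hölder's inequality.

*Case 3: $i=4$, $d=1$.* Here $\partial_xw\in L^1(0,T;L^\infty(\Omega))$. Apply Lemma 3.5 with $n=q=1$.

*Case 4: $i=4$, $d=2$, $p=2$.* Extend $w$ to a function in $W^{2,1}_2(\mathbb R^2\times\mathbb R)$. Its Fourier variables $(\omega,\omega_0)$ satisfy

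$$(1+|\omega|^2)^{3/2}(1+\omega_0^2)^{1/4}\le(1+|\omega|^2)^2+(1+\omega_0^2).$$

Therefore $w\in H^{3/2}(\mathbb R^2;H^{1/4}(\mathbb R))\subset C^{0,1/2}(\mathbb R^2;L^4(\mathbb R))$. Apply Lemma 3.5 with $n=2$ and $q=4$.

*Case 5: $i=4$, $d\ge3$, $p=p_4(d)$.* The parabolic Sobolev embedding [11, Lemma II.3.3] gives $w\in L^q(\Omega_T)$, where $1/q=1/p-2/(d+2)$. Let $p':=p/(p-1)$ and $r:=1+q/p'$. Then

$$\frac dr=\frac{d+2}q=\overline\lambda(p).$$

Since $w(\cdot,T)=0$,

$$\int_\Omega a^r\,\mathrm dx\le r\int_{\Omega_T}|w|^{r-1}|\partial_tw|\,\mathrm d(x,t)\le r\|w\|_{L^q(\Omega_T)}^{r-1}\|\partial_tw\|_{L^p(\Omega_T)}<\infty .$$

Put $M(x):=\|\partial_tw(x,\cdot)\|_{L^p(0,T)}$, and let $1\le\varepsilon<a(x)$. Start at a maximum point of $|w(x,\cdot)|$ and move towards $T$ until the value $a(x)-\varepsilon$ is first reached. Hölder's inequality on this interval gives $\varepsilon\le M(x)|N_x(\varepsilon)|^{1/p'}$. Hence

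$$\varepsilon\le\varepsilon^{p'}\le R(x)|N_x(\varepsilon)|,\qquad R:=M^{p'}\in L^{p-1}(\Omega).$$

Finally, $\overline\lambda(p)=\underline\lambda(p)$ yields

$$\frac2r+\frac1{p-1}=\frac{p-2}{p-1}+\frac1{p-1}=1 .$$

Thus $a^2R\in L^1(\Omega)$, and Lemma 3.4 applies with $\varepsilon_0=1$. ∎

**Theorem 4.2** (At and above the critical exponent). *Let $1<p<\infty$ and $p\ge p_i(d)$. Then (A), (B) and (C) hold for every $f\in\mathcal D_p$ and every $\gamma\in\mathbb R$.*

*Proof.* Let $\bar u$ be stationary. As $\bar u$ is bounded, $\tilde f:=f-\gamma S\bar u$ belongs to $L^p(\Omega_T)$. The subgradient $w=-F'(\bar u)$ satisfies $w+\nu\bar u=S^\star\tilde f$. Apply Lemmas 4.1 and 2.3. ∎

Lemma 4.1 does not use the form of $F$. It also applies if the adjoint equation has an additional bounded zeroth-order coefficient, as happens for semilinear heat equations with bounded states.

Below the critical exponent, the subgradients from Section 3 are adjoint states.

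**Lemma 4.3.** *Let $1<p<p_i(d)$. Then $\partial G_i(0)$ contains a rigid element and an oscillating element which belong to $W^{2,1}_p$ and have compact support in $\Omega_T$.*

*Proof.* For $i=5$, the assumption means that $d/3<d/p-2$. Use Lemma 3.8 with

$$d/3<\lambda<\min\{d/2,\ d/p-2\}.$$

Since $\|\rho_k^{-\lambda}\psi_k\|^p_{W^{2,p}(\Omega)}\lesssim\rho_k^{d-p(\lambda+2)}$, the series for $g$ converges in $W^{2,p}(\Omega)$.

For $i\in\{2,4\}$, we use Lemma 3.6. It suffices to choose parameters satisfying (3.8) such that $\|w_k\|^p_{W^{2,1}_p}\lesssim\rho_k^\delta$ for some $\delta>0$. Each term in (3.9) is a product of bumps of some height $A$, spatial radius $\varrho$ and temporal radius $\vartheta$. The $p$-th power of its norm in $W^{2,1}_p$ is at most a constant times

$$A^p\varrho^d\vartheta\,\min\{\varrho^2,\vartheta\}^{-p}. \tag{4.1}$$

*Case 1: $i=2$, $d\ge2$, $p<2$.* Here $n=1$ and $n'=d$. Take $\zeta=\lambda=2\eta$ and $r_k=\ell_k$. Then $\ell_k^d=\rho_k^{1-5\eta}$ and $\ell_k^2\ge\rho_k$. By (4.1), we can take $\delta=2-p-(5+2p)\eta$, which is positive for small $\eta$.

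*Case 2: $i=2$, $d=1$, $p<9/7$.* Take $\zeta=\lambda\in(1/6,1/4)$ and $\eta=1/2-2\lambda$. Then $0<\eta<\lambda$, and we put $r_k=\ell_k=\rho_k^{1/2}$. We obtain $\delta=3/2-p(1+\lambda)$, which is positive for $\lambda$ close to $1/6$.

*Case 3: $i=4$, $d=2$, $p<2$.* Here $n=2$ and $n'=1$. Take $\zeta=\lambda=2\eta$ and $r_k=\ell_k=\rho_k^{2-5\eta}\ge\rho_k^2$. We obtain $\delta=4-2p-(5+2p)\eta$, which is positive for small $\eta$.

*Case 4: $i=4$, $d\ge3$.* Here $n=d$ and $n'=1$. Increasing $p$ if necessary, we assume $2\le p<p_4(d)$. Choose

$$\underline\lambda(p)<\lambda<\overline\lambda(p).$$

Then $0<\lambda<(d-2)/2$. Take $\zeta=2\eta$ and $r_k=\rho_k^2$. For small $\eta$, condition (3.8) holds and $\ell_k=\rho_k^{d-2\lambda-\eta}\le r_k$.

For the first term of (3.9), the exponent of $\rho_k$ in (4.1) is

$$d+2-2p-\lambda p=p\bigl(\overline\lambda(p)-\lambda\bigr)>0 .$$

For the second term, it is

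$$d-2\eta p-(p-1)(d-2\lambda-\eta)=2(p-1)\bigl(\lambda-\underline\lambda(p)\bigr)-(p+1)\eta,$$

which is positive for small $\eta$. ∎

**Theorem 4.4** (Below the critical exponent). *Let $1<p<p_i(d)$. There are $f_1,f_2\in\mathcal D_p$, with compact support in $\Omega_T$, for which $\bar u=0$ is stationary for every $\gamma$ and the following hold.*

1. *For $f=f_1$ and all sufficiently negative $\gamma$, the point $0$ is a local minimizer with quadratic growth, although*
$$F''v_0^2+\mu j_i''(0;v_0)<0\qquad\text{for some }v_0\in C_0 .$$
2. *For $f=f_2$, the functional $G_i$ is not weakly twice epi-differentiable at $0$ for $-F'(0)$. For every $\gamma\ge0$, the quotients $(u(f_2+\tau)-u(f_2))/\tau$ do not converge as $\tau\searrow0$, not even weakly in $L^2(\Omega_T)$.*

*In particular, each of (A), (B) and (C) fails for some $f\in\mathcal D_p$ and some $\gamma$.*

*Proof.* Let $w$ be the rigid or the oscillating element from Lemma 4.3, and put $f:=-\partial_tw-\Delta w$. Then $f\in L^p(\Omega_T)$ and $S^\star f=w\in L^2(\Omega_T)$. Apply Lemma 2.5. ∎

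For $i\in\{2,4\}$, these data are infinitely differentiable outside a single point of $\Omega_T$. Their adjoint states are unbounded, so the examples are consistent with the theorems of [1].

Evaluating the table gives the following consequences.

**Corollary 4.5.**

1. *Consider the tracking problem*
$$\text{Minimize}\quad\tfrac12\|y_u-y_d\|^2+\tfrac\nu2\|u\|^2+\mu j_i(u)\qquad\text{w.r.t. }u\in U_{\rm ad}.$$
*Its solution map $y_d\mapsto\bar u$ is directionally differentiable on all of $L^2(\Omega_T)$ if and only if $i\in\{1,2,3\}$, or $i=4$ and $d\le2$, or $i=5$ and $d\le12$.*
2. *The smallest $p$ for which (A), (B) and (C) hold on $\mathcal D_p$ for all $\gamma$, all five functionals and all dimensions is $2+\sqrt2$.*

*Proof.* The cases listed in (1) are exactly those with $p_i(d)\le2$. For (2), all $p_i(d)$ are smaller than $2+\sqrt2$, and $p_4(d)\to2+\sqrt2$ as $d\to\infty$. ∎

Compared with [1, Section 4], the requirement of a bounded adjoint state is thus replaced, for problem (P), by optimal exponents that stay bounded as $d$ grows. In three dimensions, $p\ge2$ is needed for $j_2$, and $p\ge(10+\sqrt{30})/7\approx2.21$ for $j_4$. The symmetry between space and time noted in [1] holds for the functionals, but the state equation does not preserve it. We have not treated $\nu=0$, nonconstant bounds or nonsmooth domains.
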